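# On the calmness of the pessimistic value function at relaxed solutions to monotone MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pessimistic value function of a mathematical program with equilibrium constraints (MPEC) near a relaxed pessimistic solution, where this function may jump. Červinka, Matonoha and Outrata gave a sufficient condition for a Lipschitz-type estimate at such a point when the equilibrium is an affine monotone variational inequality over a polytope. We treat locally Lipschitz objectives and smooth monotone variational inequalities with moving convex constraints, provided the feasible set is bounded and has a Slater point. The estimate follows from a noncriticality condition that admits multi-valued solution maps. If the equilibrium data are analytic and the Leader also controls their canonical perturbations, this condition is necessary for the estimate to hold for all objectives. For analytic equilibrium data and a $C^2$ objective, it holds at all relaxed pessimistic solutions after almost every canonical perturbation, under a determinant assumption that is automatic for constraints affine in the Follower's variable.

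**Keywords:** MPEC; relaxed pessimistic solution; value function; calmness; noncriticality; generic properties

## 1. Introduction

In an MPEC, the *Leader* selects $x$ from a closed set $\omega\subset\mathbb R^n$, the *Follower* answers with some $y\in S(x)\subset\mathbb R^m$, and the Leader pays $f(x,y)$. A Leader who cannot count on cooperation faces the problem

$$\text{minimize}\quad \vartheta(x):=\sup_{y\in S(x)}f(x,y)\quad\text{subject to}\quad x\in\omega. \tag{1}$$

Since $\vartheta$ need not be lower semicontinuous, one passes to

$$\hat\vartheta(x):=\sup_{\rho>0}\ \inf\{\vartheta(x')\mid x'\in\omega,\ \|x'-x\|\le\rho\}.$$

Following Červinka, Matonoha and Outrata [3], but recording only the Leader's component, we call $\hat x\in\omega$ a *relaxed pessimistic solution* if $\vartheta(x)\ge\hat\vartheta(\hat x)$ for all $x\in\omega$ near $\hat x$.

The value $\hat\vartheta(\hat x)$ may be unattainable, so the Leader needs to know the cost of a small deviation from $\hat x$. We say that the *estimate of order* $\alpha>0$ holds at $\hat x$ if there are $L,\rho>0$ such that

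$$|\vartheta(x)-\hat\vartheta(\hat x)|\le L\|x-\hat x\|^\alpha\quad\text{whenever } x\in\omega,\ \|x-\hat x\|\le\rho,\ \vartheta(x)\le\hat\vartheta(\hat x)+\rho. \tag{2}$$

For $\alpha=1$ this is the calmness inequality [3, (8)]. We investigate it for

$$S(x)=\{y\mid 0\in F(x,y)+N_{C(x)}(y)\},\qquad C(x)=\{y\mid g(x,y)\le0\}. \tag{3}$$

Simple nonlinear data may either satisfy or violate (2).

*Example 1* (a) Let $\omega=[-\frac12,\frac12]$, $f=y_2$, $F=(e^{y_1},x)$, $g_1=x-y_1$ and $g_2=y_1^2+(y_2-x)^2-1$. Then $S(0)=\{0\}\times[-1,1]$ and

$$\vartheta(x)=\begin{cases}x+\sqrt{1-x^2}&\text{for }x\le0,\\ x-\sqrt{1-x^2}&\text{for }x>0.\end{cases}$$

The origin is a relaxed pessimistic solution, and (2) holds there with $\alpha=1$.

(b) Let $\omega=\mathbb R^2$, $f=-y_1$, $F=-x$, and let $C$ be the unit disc. Then $\vartheta(x)=-x_1/\|x\|$ for $x\ne0$. The origin is again a relaxed pessimistic solution, but (2) fails for every $\alpha$.

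The closest earlier result is [3, Theorem 11]. It assumes that $\omega=\mathbb R^n$, that $F$ is affine and monotone in $y$, and that $C$ is a fixed polytope. It derives (2) with $\alpha=1$ from a condition on the limiting subdifferentials of the implicitly defined pieces of $\vartheta$.

Conditions for the Lipschitz continuity of $\vartheta$ or $S$ can be found in [4,5,16,17]. Whenever they apply, $\vartheta$ has no jumps. Upper Hölder estimates for $S$, as in [8], do allow jumps, but they compare $\vartheta(x)$ with $\vartheta(\hat x)$ rather than with $\hat\vartheta(\hat x)$. The theory of noncritical multipliers [7] concerns isolated primal solutions. None of these approaches separates the two parts of Example 1.

Our aim is a criterion that does so and is stated in terms of the problem data. For smooth monotone equilibria whose convex feasible set is bounded and has a Slater point, and for locally Lipschitz $f$, we prove the following.

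- The estimate of order 1 holds under a condition which we call *essential noncriticality* (Theorem 8). In the setting of [3] this condition is always satisfied (Corollary 10).
- If $F$ and $g$ are analytic and the Leader also controls the canonical perturbations, the condition is necessary for the estimate to hold for all $f$. Without it, no order above $\frac12$ works for all $f$ (Theorem 12).
- If $F$ and $g$ are analytic, $f$ is $C^2$, $\omega$ is given by smooth inequalities and a determinant assumption holds, the condition is satisfied after almost every canonical perturbation (Theorem 15). For symmetric $\nabla_yF$ and a Leader controlling the canonical perturbations, the determinant assumption is also necessary for this to be true for all $f$ (Theorem 17).

The genericity proof uses the perturbation method of Spingarn and Rockafellar [14]. Generic properties of optimistic problems are studied in [2,13], and generic lower-level regularity in [9].

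Section 2 represents $S$ as the convex hull of a smaller multifunction. Section 3 contains the criterion and its converse, and Section 4 the generic results.

We write $d_H$ for the Hausdorff distance, $\operatorname{conv}$ for the convex hull, $\operatorname{Gph}$ for the graph and $N_C$ for the normal cone of convex analysis. The symbol $g_K$ denotes the subvector of $g$ indexed by $K$. Vector inequalities, including strict ones, are componentwise. Positive (semi)definite matrices need not be symmetric, and "analytic" means real analytic on the whole space.

## 2. Problem analysis

The following assumption is in force unless stated otherwise.

**Assumption 2** *The map $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is $C^1$, the map $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ is $C^2$, and $f$ is locally Lipschitz. For every $x$, the map $F(x,\cdot)$ is monotone and the functions $g_i(x,\cdot)$ are convex.*

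For a *canonical perturbation* $w=(v,b)\in\mathbb R^m\times\mathbb R^p$, define $S(x,w)$ and $C(x,b)$ by (3) with $F-v$ and $g+b$ in place of $F$ and $g$. Put

$$\mathcal A:=\{(x,w)\mid C(x,b)\text{ is bounded and } g(x,y^0)+b<0\text{ for some }y^0\}.$$

Let $\mathcal L(x,y,\lambda):=F(x,y)+\nabla_yg(x,y)^\top\lambda$, and let $\Sigma(x,w)$ be the set of pairs $(y,\lambda)$ with

$$\mathcal L(x,y,\lambda)=v,\qquad \lambda\ge0,\qquad g(x,y)+b\le0,\qquad \lambda^\top(g(x,y)+b)=0.$$

For such a pair, put $I_+:=\{i\mid\lambda_i>0\}$ and $I:=\{i\mid g_i(x,y)+b_i=0\}$. We first collect some standard facts.

**Lemma 3** *The set $\mathcal A$ is open. On $\mathcal A$, the map $\Sigma$ is locally bounded, has a closed graph and has non-empty convex values, and $S(x,w)$ is the projection of $\Sigma(x,w)$ onto the $y$-space. Moreover,*

$$\langle w'-w,z'-z\rangle\ge0\quad\text{for all } z\in\Sigma(x,w),\ z'\in\Sigma(x,w'). \tag{4}$$

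*Proof* Fix a point of $\mathcal A$, a Slater point $y^0$, and a closed ball containing the feasible set in its interior. For nearby $(x,w)$, all components of $g(x,y^0)+b$ are at most some fixed $-\gamma<0$, and the boundary of the ball is infeasible. By convexity, $C(x,b)$ stays in the ball. Thus $\mathcal A$ is open.

A continuous variational inequality over a non-empty compact convex set is solvable [6, Chapter 2], and the Slater condition provides multipliers. They are locally bounded because

$$\gamma\|\lambda\|_1\le\lambda^\top\big(g(x,y)-g(x,y^0)\big)\le\langle v-F(x,y),y-y^0\rangle.$$

The graph is closed by continuity.

For $\lambda,\lambda'\ge0$, monotonicity and convexity give

$$\langle\mathcal L(x,y',\lambda')-\mathcal L(x,y,\lambda),y'-y\rangle\ge(\lambda'-\lambda)^\top\big(g(x,y')-g(x,y)\big).$$

Hence $(\mathcal L,-g)$ is monotone in $(y,\lambda)$ on $\mathbb R^m\times\mathbb R^p_+$. The set $\Sigma(x,w)$ consists of the solutions of the variational inequality for $(\mathcal L,-g)-w$ over this cone. This yields (4) and, by Minty's lemma, the convexity of $\Sigma(x,w)$. ∎

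Let $K\subset\{1,\dots,p\}$. For $s\in\mathbb R^p$, let $s^K$ arise from $s$ by setting the components outside $K$ to zero, and put $P_K:=\{s^K\mid s\ge0\}$. Define

$$M_K(x,y,\lambda):=\begin{pmatrix}\nabla_y\mathcal L(x,y,\lambda)&\nabla_yg_K(x,y)^\top\\-\nabla_yg_K(x,y)&0\end{pmatrix},\qquad D_K:=\det M_K,$$

and, in the spirit of Kojima [10],

$$\Phi_K(x,y,s):=\big(\mathcal L(x,y,s^K),\ -g(x,y)-s+s^K\big).$$

One has $(y,\lambda)\in\Sigma(x,w)$ with $I_+\subset K\subset I$ if and only if $\lambda=s^K$ and $w=\Phi_K(x,y,s)$ for some $s\ge0$. Furthermore, $\det\nabla_{(y,s)}\Phi_K(x,y,s)=\pm D_K(x,y,s^K)$.

**Definition 4** *A pair $(x,w)\in\mathcal A$ is* regular of type $K$ *if $w=\Phi_K(x,y,s)$ for some $y$ and some $s>0$ with $D_K(x,y,s^K)\ne0$.*

*An index set $K$ is* essential *for $(y,\lambda)\in\Sigma(x,w)$ if $I_+\subset K\subset I$ and every neighbourhood of $(x,y,\lambda)$ in $\mathbb R^{n+m}\times P_K$ contains a point where $D_K\ne0$.*

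At a regular pair, strict complementarity and the implicit function theorem give a locally unique $C^1$ branch of $\Sigma$. The values of $\Sigma$ are convex, so there are no other solutions. Hence the regular pairs form an open set, on which $\Sigma$ and $S$ are single-valued and $C^1$.

For $(x,w)\in\mathcal A$ we introduce the set of *limiting regular responses*

$$S_0(x,w):=\{y\mid\exists\text{ regular }(x_k,w_k)\to(x,w)\text{ with }S(x_k,w_k)=\{y_k\},\ y_k\to y\}.$$

On $\mathcal A$, the map $S_0$ is locally bounded and has a closed graph. Part (ii) of the next lemma adapts the classical recovery of a subdifferential, or of a maximal monotone map, from its points of single-valuedness; cf. [11, Theorem 25.6] and [12, Chapter 12].

**Lemma 5** *Let $(x,w)\in\mathcal A$.*

(i) *One has $y\in S_0(x,w)$ if and only if some pair $(y,\lambda)\in\Sigma(x,w)$ has an essential index set.*

(ii) *$S(x,w)=\operatorname{conv}S_0(x,w)$.*

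*Proof* (i) Take a sequence from the definition of $S_0$. Along a subsequence, the type $K$ is constant and the multipliers converge to some $\lambda$. Then $K$ is essential for $(y,\lambda)$.

Conversely, let $K$ be essential, and write $w=\Phi_K(x,y,s)$ with $s\ge0$ and $s^K=\lambda$. There are $(x_k,y_k,s_k)\to(x,y,s)$ with $s_k>0$ and $D_K(x_k,y_k,s_k^K)\ne0$. As $\mathcal A$ is open, the pairs $(x_k,\Phi_K(x_k,y_k,s_k))$ are eventually regular, with responses $y_k$.

(ii) The inclusion $\supset$ follows from Lemma 3. For the converse, keep $x$ fixed. If $(x,w')\in\mathcal A$ is not regular, then for some $K$ the point $w'$ is either a critical value of the $C^1$ map $\Phi_K(x,\cdot,\cdot):\mathbb R^{m+p}\to\mathbb R^{m+p}$ or lies in the image of a hyperplane $\{s_i=0\}$. Such points form a null set, by Sard's theorem and because $C^1$ maps between spaces of equal dimension preserve null sets.

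Let $(y,\lambda)\in\Sigma(x,w)$ and $e\in\mathbb R^m$. For large $k$ we can therefore choose regular pairs $(x,w_k)$ with $\|w_k-w-k^{-1}(e,0)\|\le k^{-2}$. Their solutions $(y_k,\lambda_k)$ are bounded, so (4) gives $\langle e,y_k-y\rangle\ge-O(k^{-1})$. Any cluster point $y^*$ of $(y_k)$ belongs to $S_0(x,w)$ and satisfies $\langle e,y^*\rangle\ge\langle e,y\rangle$. Since $e$ is arbitrary and $S_0(x,w)$ is compact, $y\in\operatorname{conv}S_0(x,w)$. ∎

The set $S_0(x,w)$ may be finite even when $S(x,w)$ is a continuum. The next lemma exploits this. It needs no convexity of $f$.

**Lemma 6** *Let $\hat x\in\omega$ and $\alpha\in(0,1]$. Suppose that near $\hat x$ one has $S(x)=\operatorname{conv}T(x)$, where $T$ is locally bounded and has a closed graph and non-empty values. Put*

$$Y:=\{y\in T(\hat x)\mid f(\hat x,y)\le\hat\vartheta(\hat x)\}.$$

*Assume that for each $\hat y\in Y$ there is $\kappa$ such that*

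$$\|y-\hat y\|\le\kappa\|x-\hat x\|^\alpha\quad\text{for all }(x,y)\in\operatorname{Gph}T\text{ near }(\hat x,\hat y). \tag{5}$$

*Then the estimate of order $\alpha$ holds at $\hat x$.*

*Proof* Put $a:=\hat\vartheta(\hat x)$. The set $Y$ is compact, and (5) with $x=\hat x$ shows that its points are isolated. So $Y$ is finite, and one $\kappa$ serves for all its points.

If $x_k\to\hat x$, $y_k\in T(x_k)$ and $\limsup\vartheta(x_k)\le a$, then all cluster points of $(y_k)$ lie in $Y$. Consequently, for small $\rho\in(0,1]$ and every $x$ as in (2), each point of $T(x)$ satisfies (5) with some $\hat y\in Y$. For such $x$, set

$$Y_x:=\{\hat y\in Y\mid\operatorname{dist}(\hat y,T(x))\le\kappa\|x-\hat x\|^\alpha\}.$$

Then $Y_x\neq\emptyset$ and

$$d_H(S(x),\operatorname{conv}Y_x)\le d_H(T(x),Y_x)\le\kappa\|x-\hat x\|^\alpha.$$

For $\emptyset\ne Y'\subset Y$, let $a(Y')$ be the maximum of $f(\hat x,\cdot)$ over $\operatorname{conv}Y'$. Let $L_f$ be a Lipschitz constant of $f$ on a ball containing all the points involved. We obtain

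$$|\vartheta(x)-a(Y_x)|\le L\|x-\hat x\|^\alpha,\qquad L:=L_f(1+\kappa). \tag{6}$$

There are only finitely many numbers $a(Y')$. Choose $\gamma>0$ such that $|a(Y')-a|\le2\gamma$ implies $a(Y')=a$. Shrink $\rho$ so that $\rho\le\gamma$, $L\rho^\alpha\le\gamma$, and $\vartheta\ge a-\gamma$ at all points of $\omega$ within distance $\rho$ of $\hat x$. For $x$ as in (2), this gives $|a(Y_x)-a|\le2\gamma$. Hence $a(Y_x)=a$, and (6) becomes (2). ∎

## 3. Calmness criterion

**Definition 7** *A point $\hat y\in S(\hat x)$ is* essentially noncritical *if, for every $\hat\lambda$ with $(\hat y,\hat\lambda)\in\Sigma(\hat x,0)$ and every index set $K$ essential for this pair, the conditions*

$$M_K(\hat x,\hat y,\hat\lambda)\binom h\eta=0,\qquad \nabla_yg_i(\hat x,\hat y)h\le0\ \ (i\in I\setminus K),\qquad \eta_i\ge0\ \ (i\in K\setminus I_+) \tag{7}$$

*imply $h=0$.*

This holds, in particular, if $D_K(\hat x,\hat y,\hat\lambda)\ne0$ for all such $\hat\lambda$ and $K$. By Lemma 5(i), it holds vacuously at points outside $S_0(\hat x,0)$.

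**Theorem 8** *Under Assumption 2, let $\hat x\in\omega$, and let $C(\hat x)$ be bounded and have a Slater point. Suppose that every $\hat y\in S(\hat x)$ with $f(\hat x,\hat y)\le\hat\vartheta(\hat x)$ is essentially noncritical. Then (2) holds at $\hat x$ with $\alpha=1$.*

*Proof* We show that every essentially noncritical $\hat y$ admits a constant $\kappa$ with

$$\|y-\hat y\|\le\kappa\|(x-\hat x,w)\|\quad\text{for all }(x,w,y)\in\operatorname{Gph}S_0\text{ near }(\hat x,0,\hat y). \tag{8}$$

The theorem then follows from Lemmas 5(ii) and 6 with $T=S_0(\cdot,0)$.

By the definition of $S_0$, it suffices to prove (8) for regular pairs. Suppose this is false. Then there are regular pairs $(x_k,w_k)$ with solutions $(y_k,\lambda_k)$ such that

$$0<t_k:=\|y_k-\hat y\|\to0,\qquad \|(x_k-\hat x,w_k)\|=o(t_k).$$

Along a subsequence, the type $K$ is constant, $\lambda_k\to\hat\lambda$, and $(y_k-\hat y)/t_k\to h$ with $\|h\|=1$. The set $K$ is essential for $(\hat y,\hat\lambda)\in\Sigma(\hat x,0)$.

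Write $w_k=(v_k,b_k)$. The components of $g(x_k,y_k)+b_k$ vanish for $i\in K$ and are non-positive otherwise. Dividing those with $i\in I$ by $t_k$ and passing to the limit, we get

$$\nabla_yg_K(\hat x,\hat y)h=0,\qquad \nabla_yg_i(\hat x,\hat y)h\le0\quad(i\in I\setminus K).$$

Since $\mathcal L(\hat x,\hat y,\hat\lambda)=0$, we also have

$$\frac{v_k}{t_k}=\frac{\mathcal L(x_k,y_k,\lambda_k)-\mathcal L(\hat x,\hat y,\lambda_k)}{t_k}+\nabla_yg(\hat x,\hat y)^\top\frac{\lambda_k-\hat\lambda}{t_k}.$$

The left-hand side tends to zero, and the first term on the right tends to $\nabla_y\mathcal L(\hat x,\hat y,\hat\lambda)h$. The second term lies in the cone

$$\{\nabla_yg_K(\hat x,\hat y)^\top\eta\mid\eta_i\ge0\text{ for }i\in K\setminus I_+\},$$

which is finitely generated and hence closed. Thus (7) has a solution with $h\ne0$, a contradiction. ∎

*Remark 9* If one imposes the implication in Definition 7 for all $K$ with $I_+\subset K\subset I$, one obtains the usual noncriticality of all multipliers [7], and the limit passage above is the standard one from that theory. The usual condition, however, forces $S(\hat x)=\{\hat y\}$. Lemmas 5 and 6 allow us to discard the identically singular index sets, and so to admit multi-valued $S$.

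**Corollary 10** *Under Assumption 2, let $g(x,y)=Ay-\beta(x)$ and*

$$F(x,y)=Qy+B^\top G(x,By)+e(x),$$

*where $Q$ is positive semidefinite, $G$ is $C^1$, and $\nabla_zG(x,z)$ is positive definite everywhere. Then (2) holds with $\alpha=1$ at every $\hat x\in\omega$ with $(\hat x,0)\in\mathcal A$.*

*Proof* If $M_K(h,\eta)=0$, then $h^\top\nabla_yF\,h=0$, and so $Bh=0$. Therefore

$$\ker M_K=\{(h,\eta)\mid Bh=0,\ A_Kh=0,\ Qh+A_K^\top\eta=0\}$$

at every point. Each $D_K$ thus vanishes either everywhere or nowhere, and Theorem 8 applies. ∎

A fixed polytope has a description satisfying the Slater condition in its affine hull. Taking $B=0$, we see that the subdifferential condition in [3, Theorem 11] can be omitted for locally Lipschitz $f$. This affine case also follows directly from the Lipschitz continuity of multifunctions with convex polyhedral graphs [12, Example 9.35], an argument that is unavailable in the following example.

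*Example 11* In Example 1(a), only $\hat y=(0,-1)$ has to be tested. Its unique multiplier is $\hat\lambda=(1,0)$, so $I_+=\{1\}$ and $I=\{1,2\}$. For $K=\{1\}$, system (7) is solved by $h=(0,1)$, $\eta=0$. But the second column of $M_K$ vanishes on $\mathbb R^3\times P_K$, so this set is not essential. For $K=\{1,2\}$, one has $D_K(0,\hat y,\hat\lambda)=4$. Hence Theorem 8 applies.

We turn to the converse. If $F$ and $g$ are analytic, put

$$\mathcal K:=\{K\mid D_K\not\equiv0\text{ on }\mathbb R^{n+m}\times P_K\}.$$

For $K\in\mathcal K$, the function $D_K$ is non-zero on a dense subset of $\mathbb R^{n+m}\times P_K$. So $K$ is essential exactly when $K\in\mathcal K$ and $I_+\subset K\subset I$.

By the *extended MPEC* we mean the problem in which the Leader chooses $(x,w)$ freely, the solution map is $S(x,w)$, and the objective is a locally Lipschitz function $f(x,w,y)$.

**Theorem 12** *Under Assumption 2, let $F$ and $g$ be analytic and let $(\hat x,0)\in\mathcal A$. For the extended MPEC at $(\hat x,0)$, exactly one of the following cases occurs.*

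(a) *All points of $S(\hat x)$ are essentially noncritical. Then $S_0(\hat x,0)$ is finite, and the estimate of order 1 holds for every objective.*

(b) *Some point of $S(\hat x)$ is not essentially noncritical, and $S_0(\hat x,0)$ is finite. Then there is $\alpha>0$ such that the estimate of order $\alpha$ holds for every objective, but no $\alpha>\frac12$ has this property. The estimate of order 1 fails for a convex $C^1$ objective.*

(c) *The set $S_0(\hat x,0)$ is infinite. Then the estimates of all orders fail for a convex quadratic objective.*

*In all the negative assertions, the objective can be chosen so that $(\hat x,0)$ is a relaxed pessimistic solution.*

*Proof* (a) By (8), the compact set $S_0(\hat x,0)$ is discrete, hence finite. Apply Lemma 6 with $T=S_0$. In particular, the three cases exclude each other.

(b) Let $B\subset\mathcal A$ be a closed ball around $(\hat x,0)$. Consider the points $(x,w,y,\lambda)\in\operatorname{Gph}\Sigma$ with $(x,w)\in B$ and $I_+\subset K\subset I$ for some $K\in\mathcal K$. They form a compact semianalytic set, which by Lemma 5(i) projects onto the graph of $S_0$ over $B$.

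The Łojasiewicz inequality [1, Theorem 6.4] states that continuous subanalytic functions $\varphi,\psi\ge0$ on such a set, with $\varphi^{-1}(0)\subset\psi^{-1}(0)$, satisfy $\psi\le\kappa\varphi^\alpha$ for some $\kappa$ and $\alpha\in(0,1]$. Take $\varphi=\|(x-\hat x,w)\|$ and $\psi=\operatorname{dist}(y,S_0(\hat x,0))$. Since $S_0(\hat x,0)$ is finite, this gives (5) for $T=S_0$, and Lemma 6 yields the positive assertion.

Now let $\hat y,\hat\lambda,K,h\ne0,\eta$ violate Definition 7. Write $0=\Phi_K(\hat x,\hat y,\hat s)$ with $\hat s\ge0$ and $\hat s^K=\hat\lambda$. Put $\sigma_i:=\eta_i$ for $i\in K$ and $\sigma_i:=-\nabla_yg_i(\hat x,\hat y)h$ otherwise. By (7),

$$\nabla_{(y,s)}\Phi_K(\hat x,\hat y,\hat s)(h,\sigma)=0,\qquad \hat s+t\sigma\ge0\ \text{ for small }t>0.$$

Since $K\in\mathcal K$, we can choose $(x_t,y_t,s_t)$ within distance $t^2$ of $(\hat x,\hat y+th,\hat s+t\sigma)$ such that $s_t>0$ and $D_K(x_t,y_t,s_t^K)\ne0$. Put $w_t:=\Phi_K(x_t,y_t,s_t)$. For small $t$ the pair $(x_t,w_t)$ is regular, and

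$$S(x_t,w_t)=\{y_t\},\qquad \|(x_t-\hat x,w_t)\|=O(t^2),\qquad \|y_t-\hat y\|=t\|h\|+O(t^2).$$

For $f=\|y-\hat y\|^\nu$ with $\nu\ge1$, it follows that $\vartheta\ge0=\hat\vartheta(\hat x,0)$, and that (2) fails whenever $2\alpha>\nu$. Take $\nu=1$ and $\nu=\frac32$.

(c) Let $\hat y$ be an accumulation point of $S_0(\hat x,0)$, and put $f=\|y-\hat y\|^2$. For each $y\in S_0(\hat x,0)$, the number $\|y-\hat y\|^2$ is a cluster value of $\vartheta$ at $(\hat x,0)$. Hence $\vartheta\ge0=\hat\vartheta(\hat x,0)$, and there are arbitrarily small positive cluster values. But (2) excludes cluster values in $(0,\rho)$. ∎

## 4. Generic validity

We now show that relaxed pessimistic solutions typically avoid the points at which the criterion fails.

**Assumption 13** *The maps $F$ and $g$ are analytic, and $D_K(\cdot,\cdot,0)\not\equiv0$ for every $K\in\mathcal K$.*

**Lemma 14** (i) *Analytic $F$ and $g$ satisfy Assumption 13 if $g$ is affine in $y$, or if $\nabla_yF$ is positive definite at some point.*

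(ii) *Under Assumption 13, there is a closed null set $Z\subset\mathbb R^{n+m}$ such that $D_K(x,y,\lambda)\ne0$ for all $(x,y)\notin Z$, $K\in\mathcal K$ and $\lambda\in P_K$.*

*Proof* (i) In the first case, $D_K$ does not depend on $\lambda$. In the second, let $K\in\mathcal K$. Then $\nabla_yg_K$ has full row rank somewhere, and hence on a dense set. This set meets the open set where $\nabla_yF$ is positive definite. At a common point, $D_K(x,y,0)\ne0$.

(ii) Let $Z$ be the union of the zero sets of the non-zero analytic functions $D_K(\cdot,\cdot,0)$, $K\in\mathcal K$. Suppose that $M_K(x,y,\lambda)(h,\eta)=0$, and put $H:=\sum_i\lambda_i\nabla^2_{yy}g_i(x,y)$. Then $h^\top\nabla_yF\,h+h^\top Hh=0$, and both terms are non-negative. As $H$ is symmetric and positive semidefinite, $Hh=0$. Thus $M_K(x,y,0)(h,\eta)=0$, which outside $Z$ gives $(h,\eta)=0$. ∎

Let $r:\mathbb R^n\to\mathbb R^l$ be $C^\infty$, where $l=0$ is allowed. For $c\in\mathbb R^l$ and $q\in\mathbb R^{n+m}$, put

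$$\omega(c):=\{x\mid r(x)+c\le0\},\qquad f_q(x,y):=f(x,y)-\langle q,(x,y)\rangle.$$

We denote by $P(w,c,q)$ problem (1) with the data $S(\cdot,w)$, $\omega(c)$ and $f_q$. Below, $\vartheta$ and $\hat\vartheta$ refer to this problem. These perturbations leave $\nabla_yF$ unchanged, so they do not regularize the equilibrium.

**Theorem 15** *Let Assumptions 2 and 13 hold, and let $f$ be $C^2$. For almost every $(w,c,q)$, each relaxed pessimistic solution $\hat x$ of $P(w,c,q)$ with $(\hat x,w)\in\mathcal A$ has the following properties.*

(i) *The hypothesis of Theorem 8 is satisfied, and so (2) holds with $\alpha=1$.*

(ii) *There are a non-empty open cone $\Gamma\subset\mathbb R^n$ and $L,\rho>0$ such that, for all $x\in\hat x+\Gamma$ with $0<\|x-\hat x\|<\rho$, the pair $(x,w)$ is regular, $x\in\operatorname{int}\omega(c)$, and*

$$0\le\vartheta(x)-\hat\vartheta(\hat x)\le L\|x-\hat x\|.$$

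*Proof* Put $N:=m+p+l$ and $u:=(w,c)\in\mathbb R^N$. For $K\in\mathcal K$ and $s=(s',s'')\in\mathbb R^p\times\mathbb R^l$, define

$$\Psi_K(x,y,s):=\big(\Phi_K(x,y,s'),\,-r(x)-s''\big),\qquad V_K:=\Psi_K^{-1}(u),\qquad V_K^+:=V_K\cap\{s\ge0\}.$$

By Lemma 5(i), for $(x,w)\in\mathcal A$,

$$x\in\omega(c),\ y\in S_0(x,w)\iff(x,y,s)\in V_K^+\text{ for some }K\in\mathcal K\text{ and some }s. \tag{9}$$

For $J\subset\{1,\dots,p+l\}$, let $E_J:=\{(x,y,s)\mid s_J=0\}$.

*Step 1: limiting regular responses can be approached with $u$ fixed.* By Sard's theorem, almost every $u$ is a regular value of all the restrictions $\Psi_K|_{E_J}$. For such $u$, each $V_K$ is empty or an $n$-dimensional manifold. At any of its points, the functions $s_j$ that vanish there have linearly independent differentials along $V_K$. Hence $V_K\cap\{s>0\}$ is dense in $V_K^+$.

Cover the set where $\Psi_K$ is a submersion by countably many charts in which $\Psi_K$ is a coordinate projection. Fubini's theorem shows that, for almost every $u$, the null set $Z\times\mathbb R^{p+l}$ meets $V_K$ in a set of $n$-dimensional measure zero. From now on, let $u$ have both properties for all $K\in\mathcal K$.

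The points with $s>0$ and $(x,y)\notin Z$ are then dense in $V_K^+$. If such a point satisfies $(x,w)\in\mathcal A$, then $(x,w)$ is regular, $x\in\omega(c)$ and $\vartheta(x)=f_q(x,y)$. Passing to limits, we obtain

$$\hat\vartheta(x)\le f_q(x,y)\quad\text{for all }(x,y,s)\in V_K^+\text{ with }(x,w)\in\mathcal A. \tag{10}$$

*Step 2: a multiplier rule.* Let $\hat x$ be as in the theorem, and put $a:=\hat\vartheta(\hat x)$ and

$$Y:=\{y\in S_0(\hat x,w)\mid f_q(\hat x,y)\le a\}.$$

This set is non-empty: take $x_k\to\hat x$ with $\vartheta(x_k)\to a$, and a cluster point of some $y_k\in S_0(x_k,w)$.

Fix any $\hat y\in Y$. By (9), the set $\{s\ge0\mid\Psi_K(\hat x,\hat y,s)=u\}$ is non-empty for some $K\in\mathcal K$. Since $\Psi_K$ is affine in $s$, it is a polyhedron in standard form. Let $\hat s$ be one of its vertices, and put $J:=\{j\mid\hat s_j=0\}$. Then

$$\text{the vectors }\ \partial\Psi_K/\partial s_j\ \ (j\notin J)\ \text{ are linearly independent} \tag{11}$$

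at $(\hat x,\hat y,\hat s)$.

Near $\hat x$, one has $\vartheta\ge a$ on $\omega(c)$, and hence also $\hat\vartheta\ge a$. By (10), $f_q(\hat x,\hat y)=a$, and $(\hat x,\hat y,\hat s)$ is a local minimizer of $f_q$ on $V_K\cap E_J$. Since $u$ is a regular value of $\Psi_K|_{E_J}$, there is $\mu\in\mathbb R^N$ such that, at this point,

$$\langle\mu,\partial\Psi_K/\partial s_j\rangle=0\quad(j\notin J) \tag{12}$$

and $q=\nabla f+(\nabla_{(x,y)}\Psi_K)^\top\mu$.

*Step 3: the minimizers avoid $Z$.* Let $W_{K,J}$ be the set of all $(x,y,s,\mu)\in E_J\times\mathbb R^N$ satisfying (11) and (12). It does not depend on $(u,q)$. With $k:=p+l-|J|$, it is a smooth vector bundle of rank $N-k$ over an open subset of $E_J$. If it is non-empty, its dimension is therefore

$$(n+m+k)+(N-k)=n+m+N.$$

Its projection onto the variables $(x,y)$ is a submersion, so the part of $W_{K,J}$ lying over $Z$ is a null set. The map

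$$(x,y,s,\mu)\mapsto\big(\Psi_K,\ \nabla f+(\nabla_{(x,y)}\Psi_K)^\top\mu\big)$$

is a $C^1$ map from $W_{K,J}$ into a space of the same dimension. It thus sends that part to a null set.

Exclude these finitely many null sets of parameters $(u,q)$. For the remaining parameters, Step 2 shows that $(\hat x,\hat y)\notin Z$ for all $\hat x$ in question and all $\hat y\in Y$. By Lemma 14(ii), each $\hat y\in Y$ is essentially noncritical. Points of $S(\hat x,w)\setminus S_0(\hat x,w)$ have no essential index sets. This proves (i).

*Step 4: the cone.* Take $\hat y,K,\hat s,J$ from Step 2. As $(\hat x,\hat y)\notin Z$, the matrix $\nabla_{(y,s)}\Psi_K(\hat x,\hat y,\hat s)$ is invertible. So $V_K$ is locally the graph of a smooth map $x\mapsto(y(x),s(x))$. By Step 1, the gradients $\nabla s_j(\hat x)$, $j\in J$, are linearly independent. For small $\gamma>0$, the open cone

$$\Gamma:=\{d\mid\langle\nabla s_j(\hat x),d\rangle>\gamma\|d\|\text{ for all }j\in J\}$$

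is therefore non-empty. For $x\in\hat x+\Gamma$ near $\hat x$, we have $s(x)>0$ and $(x,y(x))\notin Z$. Hence $(x,w)$ is regular, $r(x)+c<0$ and $\vartheta(x)=f_q(x,y(x))$. The last function is $C^1$ and equals $a$ at $\hat x$, which proves (ii). ∎

*Remark 16* For small $\delta$, the strategies in (ii) with $\|x-\hat x\|<\delta$ yield $(\delta,L\delta)$-pessimistic solutions in the sense of [3, Definition 9]. They fill a fixed positive fraction of the $\delta$-ball around $\hat x$. The idea behind (10), that a Leader can generically enforce a response by a small deviation, is known for bimatrix games from von Stengel and Zamir [15].

Assumption 13 fails in Example 1(b), where $g=\|y\|^2-1$ gives $D_{\{1\}}=8\lambda\|y\|^2$. Passing to the extended MPEC does not change the determinants $D_K$. The next result thus shows that, when the Follower solves an optimization problem, Assumption 13 is exactly what Theorem 15 requires for the extended MPEC with analytic $F$ and $g$.

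**Theorem 17** *Under Assumption 2, let $F$ and $g$ be analytic, let $\nabla_yF$ be symmetric everywhere, and let $\mathcal A\ne\emptyset$. If Assumption 13 fails, then the extended MPEC has an analytic objective with the following property. After every sufficiently small perturbation of the type considered in Theorem 15, there is a relaxed pessimistic solution at which the Follower's feasible set is bounded and has a Slater point, but the estimates of all orders fail.*

*Proof* Take $K\in\mathcal K$ with $D_K(\cdot,\cdot,0)\equiv0$. On an open dense set, $\nabla_yg_K$ has full row rank and $\nabla_y(F,g_K)$ has its largest rank. Choose $(\bar x,\bar y)$ in this set such that $(\bar x,w)\in\mathcal A$ for some $w$.

This largest rank is less than $m$. Indeed, a non-zero $(h,\eta)\in\ker M_K(\bar x,\bar y,0)$ satisfies $\nabla_yg_Kh=0$ and $h^\top\nabla_yF\,h=0$. By symmetry, $\nabla_yF\,h=0$. Hence $\eta=0$ and $h\ne0$.

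Choose $d$ with $\nabla_yg_K(\bar x,\bar y)d>0$. Put $\bar\sigma_i:=0$ for $i\in K$ and $\bar\sigma_i:=1$ otherwise, and let

$$\bar w=(\bar v,\bar b):=\big(F(\bar x,\bar y),\,-g(\bar x,\bar y)-\bar\sigma\big).$$

Then $(\bar x,\bar w)\in\mathcal A$. Indeed, $\bar y-td$ is a Slater point for small $t>0$, and all the sets $C(\bar x,b)$ are bounded because one of them is non-empty and bounded [11, Corollary 8.7.1]. Writing $\sigma:=-g(x,y)-b$, define

$$f(x,w,y):=\|(x-\bar x,\,y-\bar y,\,\sigma-\bar\sigma)\|^2+\sum_{i\in K}\sigma_i+\langle d,v-F(x,y)\rangle.$$

The only multiplier at $(\bar x,\bar w,\bar y)$ is zero. Near this point, $\operatorname{Gph}S$ is therefore parametrized by the points $(x,y,\lambda,\sigma)$ near $(\bar x,\bar y,0,\bar\sigma)$ with $\lambda\in P_K$, $\sigma\ge0$ and $\lambda^\top\sigma=0$. In these variables,

$$f=\|(x-\bar x,\,y-\bar y,\,\sigma-\bar\sigma)\|^2+\sum_{i\in K}\big(\sigma_i+\lambda_i\nabla_yg_i(x,y)d\big). \tag{13}$$

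So $(\bar x,\bar w,\bar y)$ is a strict local minimizer of $f$ on $\operatorname{Gph}S$, with value zero.

The map $F(\bar x,\cdot)-\bar v$ is the gradient of a convex function, and the feasible point $\bar y$ minimizes this function over $\mathbb R^m$. So does every $y\in S(\bar x,\bar w)$. Hence $F(\bar x,y)=\bar v$ and $f(\bar x,\bar w,y)\ge\|y-\bar y\|^2$ on $S(\bar x,\bar w)$. By Lemma 3, there is a closed ball $B\subset\mathcal A$ around $(\bar x,\bar w)$ such that $(\bar x,\bar w,\bar y)$ is the unique minimizer of $f$ on the compact set $X:=\operatorname{Gph}S\cap(B\times\mathbb R^m)$.

After a translation of $w$, a small perturbation of the extended MPEC merely replaces $f$ by a function $\tilde f$ that is $C^2$-close to it on a neighbourhood of $X$. The minimizers of $\tilde f$ on $X$ are close to $(\bar x,\bar w,\bar y)$. By (13), on a fixed neighbourhood $\tilde f$ is strictly increasing in $\lambda_i$ and $\sigma_i$ for $i\in K$, and its restriction to $\lambda=0$, $\sigma_K=0$ is strictly convex. Thus the minimizer $(\hat x,\hat w,\hat y)$ is unique and has $\lambda=0$ and $\sigma_K=0$.

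By the constant rank theorem, the equations $F(\hat x,y)=\hat v$ and $g_K(\hat x,y)+\hat b_K=0$ define a manifold of positive dimension near $\hat y$. By Lemma 5(i), its points lie in $S_0(\hat x,\hat w)$, so their $\tilde f$-values are cluster values of $\vartheta$ at $(\hat x,\hat w)$. Hence $(\hat x,\hat w)$ is a relaxed pessimistic solution with value $\min_X\tilde f$, and strictly larger cluster values accumulate at this value. This rules out (2). ∎

Two examples show that neither analyticity nor monotonicity can be omitted from Theorem 15, even for box constraints. In both, $\omega=\mathbb R^n$, the perturbations $w$ and $q=(q_x,q_y)$ are arbitrary but small, and $\xi:=x+v$ is near zero.

*Example 18* Let $n=m=1$, $C=[-1,1]$, $f=y+2y^2$ and $F=G(y)-x$, where $G(y)=e^{-1/y}$ for $y>0$ and $G(y)=0$ otherwise. The map $F$ is $C^\infty$ and monotone in $y$. For $\xi\le0$, the left endpoint of the interval is a response, and $\vartheta$ is close to 1. For $\xi>0$, the only response is $y=1/|\ln\xi|$, and

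$$\vartheta(x)=q_xv+(1-q_y)y+2y^2-q_x\xi.$$

Thus $\hat x=-v$ is a relaxed pessimistic solution at which (2) fails for every $\alpha$.

*Example 19* Identify $\mathbb R^2$ with $\mathbb C$. Let $F=y^2-x$, $C=[-1,1]^2$ and $f=y_1-2\|y\|^2-3x_1$. Responses on the boundary of the box have $f_q\le-\frac12$, and the interior responses are $\pm\sqrt\xi$. Therefore

$$\vartheta(x)-\vartheta(-v)=|\langle(1,0)-q_y,\sqrt\xi\rangle|-2\|\xi\|-3\xi_1-\langle q_x,\xi\rangle.$$

If $\xi_1\le-\frac56\|\xi\|$, the last three terms have a non-negative sum. Otherwise $|\operatorname{Re}\sqrt\xi|\ge(\|\xi\|/12)^{1/2}$, so the first term is at least $\frac14\|\xi\|^{1/2}$ and dominates the others. Hence $\hat x=-v$ is a local minimizer of the continuous function $\vartheta$, and (2) fails for $\alpha=1$.

## 5. Conclusion

For smooth monotone equilibria with bounded convex feasible sets satisfying the Slater condition, and for locally Lipschitz objectives, the calmness inequality of [3] follows from a noncriticality test restricted to the essential index sets. For analytic data, the test characterizes the validity of the inequality for all objectives of the extended MPEC. Under Assumption 13 and for $C^2$ objectives, it is passed after almost every canonical perturbation.

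Both necessity results concern the extended MPEC and the whole class of objectives. For one particular objective, or a poorer parametrization, the inequality may hold although the test fails. We have also not determined the best exponent in case (b) of Theorem 12.
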